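# Relatively Complete Ownership Refinement Types for Pointer Arithmetic and Arbitrary Heaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Fujiwara et al. gave an ownership refinement type system for pointer arithmetic and nested arrays and proved it sound. Their theorem allows a well-typed program to abort on a wrong alias annotation, covers only heaps of bounded nesting depth, and has no converse. We extend their system with ownership indexed by access paths, pointer refinements, ghost state, and a subtyping rule that moves ownership between provably aliased paths. For their sequential first-order language, with no simple-typing restriction, we prove that a program is typable exactly when it never gets stuck and never fails an alias check. A variant that trusts annotations contains their system and types exactly the programs that never get stuck. Both equivalences are relative to validity in first-order arithmetic. Ownerships 0 and 1 suffice. We also bound the number of ghost pointers needed in function types by a measure of what calls disconnect, and show that this bound is optimal in the worst case.

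## 1 Introduction

A refinement type attaches a logical predicate to a value. When memory is mutable, a write through one pointer can falsify the predicate attached to another. ConSORT, by Toman et al. [15], prevents this with fractional ownership [2]: a pointer must own a cell completely to write to it, and at least partly to know its contents. Tanaka et al. [14] let ownership vary with an array index.

Fujiwara et al. [6] then let the ownership of an inner array depend on the outer indices. Their main theorem says that an execution of a well-typed program can stop only by returning a value or by entering the error state **AliasFail**. This state arises because ownership moves between existing aliases only at annotations, which the type checker believes and the running program tests.

This leaves three gaps. First, **AliasFail** can hide real errors. The program

```
let x = alloc(1, 0) in let y = null in alias(y = x ⊞ 0); *y
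```

is well typed, and it dereferences null once the annotation is deleted. Second, types have bounded depth, which excludes linked lists, trees, and cycles. Fujiwara et al. name both static discharge of annotations and recursive structures as future work. Third, some correct nested-array programs are rejected whatever valid annotations one inserts.

```
clear(m, k) {
  ifnp k then 0 else
  let j = k - 1 in let c = m ⊞ j in let r = *c in
  r := 1; c := null; clear(m, j)
}
build(m, k, n) {
  ifnp k then clear(m, n) else
  let j = k - 1 in let c = m ⊞ j in let r = alloc(1, 0) in
  c := r; build(m, j, n);
  let u = *r in assert(u = 1)
}
let n = N in let m = alloc(n, null) in build(m, n, n)
```

**Figure 1.** The program $P_N$ for $N\in\mathbb N$. In $P_\infty$, an arbitrary input replaces $N$.

Figure 1 illustrates the third gap. Each activation of `build` adds a row to a matrix and keeps its own pointer to that row. The function `clear` writes to every row, so it must own them all. It also unlinks them, so it cannot return their ownership through `m`. Each pending activation of `build` nevertheless needs its row back.

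In this paper we close all three gaps. Ownership becomes a function of an *access path*, a sequence of offsets of any length. A subtyping rule, *rerouting*, transfers ownership among unboundedly many paths at once, provided that the refinements prove the required aliasing. Ownership that no parameter can carry is returned through *ghost roots*, which are pointers that occur only in types.

### Contributions

We define a *checking* system and a *trusting* system. They differ only in whether alias annotations must be proved. Both treat sequential first-order programs without deallocation, and both have side conditions in first-order arithmetic.

- **Soundness** (Theorem 1). Both systems exclude stuck states on heaps of any shape, and the checking system also excludes **AliasFail**. The trusting system contains that of [6], so the soundness theorem of [6] is a special case.
- **Completeness** (Theorem 8). Both implications are equivalences. Only ownerships 0 and 1 are needed. Function types need at most $\lambda(P)$ ghost roots, where $\lambda(P)$ measures what a call disconnects while its callers can still reach it.
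- **Optimality** (Theorem 9). For every $N\in\mathbb N\cup\{\infty\}$, the program $P_N$ has $\lambda(P_N)=N$ and needs $N$ ghost roots, even with fractions and trusted annotations.

### Organization

Section 2 fixes the language. Section 3 gives the type system and its soundness theorem, and Section 4 states completeness and optimality. Sections 5–7 cover limitations, related work, and conclusions. The proofs are in Appendix A.

## 2 Target Language

### 2.1 Syntax

An *operand* is a variable, an integer, or $\mathbf{null}$. With $x,y,z$ as operands and $c\in\{0,\mathbf{null}\}$, the grammar is

$$
\begin{aligned}
\beta ::={}& x \mid \_ \mid y-z \mid y\boxplus z \mid y==z \mid \mathbf{assert}(\varphi)\\
e ::={}& \beta \mid \mathbf{alloc}(y,c)\mid {*y}\mid x:=y\mid \mathbf{alias}(x=y\boxplus z)\mid \mathbf{alias}(x={*y})\\
&\mid f(\bar y)\mid \mathbf{ifnp}\ x\ \mathbf{then}\ e\ \mathbf{else}\ e\mid \mathbf{let}\ x=e\ \mathbf{in}\ e .
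\end{aligned}
$$

In a **let**, $x$ is a variable, and $e_1;e_2$ is a **let** whose variable is unused. A program $P=\langle D,e\rangle$ has finitely many definitions $f\mapsto(\bar x)e_f$ and a main expression. Programs are closed, bound variables are distinct, and calls match definitions in name and arity.

This is the language of [6], with each primitive separated from its continuation. We have added an arbitrary integer input $\_$ and an equality test. Programs need not be simply typed.

### 2.2 Operational Semantics

A *value* is an integer, $\mathbf{null}$, or an address $(a,i)$ with base $a$ and integer offset $i$. There are countably infinitely many bases. The predicate $\mathrm{ptr}$ holds of addresses and $\mathbf{null}$. We put $(a,i)\boxplus j=(a,i+j)$, and $u\boxplus j=\mathbf{null}$ if $u$ is not an address. A heap $H$ is a finite map from addresses, its *cells*, to values.

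A configuration is **AliasFail** or a pair $\langle H,e\rangle$, where $e$ is closed and may have values as operands. The run-time form $\{e\}_{\bar v}$ records the arguments of a pending call and has no other effect. Reduction takes place in contexts

$$K::=[\,]\mid\mathbf{let}\ x=K\ \mathbf{in}\ e\mid\{K\}_{\bar v}.$$

The control steps are

$$\mathbf{let}\ x=v\ \mathbf{in}\ e\to[v/x]e,\qquad f(\bar v)\to\{[\bar v/\bar x]e_f\}_{\bar v},\qquad\{v\}_{\bar v}\to v.$$

A conditional on an integer takes its first branch exactly when the integer is at most 0. An expression $\beta$ satisfying $\mathrm{pre}_\beta$ yields any value $\mathit{res}$ satisfying $\mathrm{post}_\beta$. This takes one step, or none if $\beta$ is already a value.

| $\beta$ | $\mathrm{pre}_\beta$ | $\mathrm{post}_\beta$ |
|---|---|---|
| $x$ | true | $\mathit{res}=x$ |
| $\_$ | true | $\mathrm{int}(\mathit{res})$ |
| $y-z$ | $\mathrm{int}(y)\wedge\mathrm{int}(z)$ | $\mathit{res}=y-z$ |
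| $y\boxplus z$ | $\mathrm{ptr}(y)\wedge\mathrm{int}(z)$ | $\mathit{res}=y\boxplus z$ |
| $y==z$ | true | $\mathit{res}$ is 1 if $y=z$, else 0 |
| $\mathbf{assert}(\varphi)$ | $\varphi$ is valid once its integer-valued variables are instantiated | $\mathit{res}=0$ |

The remaining steps are as follows.

- For an integer $n$, $\mathbf{alloc}(n,c)$ picks any base $a$ that has no cell in $H$. It adds cells $(a,i)$ with content $c$ for $0\le i<n$, and returns $(a,0)$.
- For a cell $\ell$, the expression $*\ell$ reads $\ell$. The expression $\ell:=v$ writes to $\ell$ and returns 0.
- For $\mathrm{ptr}(u)$, an integer $n$, and a cell $\ell$, the expressions $\mathbf{alias}(v=u\boxplus n)$ and $\mathbf{alias}(v=*\ell)$ return 0 if the equality holds. Otherwise the configuration becomes **AliasFail**. The second form reads $\ell$.
- The expression $\mathbf{alias}(v=*\mathbf{null})$ also leads to **AliasFail**.

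On the programs of [6], this is their semantics with the register file substituted into the expression, up to administrative steps.

A configuration $\langle H,e\rangle$ is *stuck* if $e$ is not a value and cannot step. A program $\langle D,e\rangle$ is *safe* if no run from $\langle\emptyset,e\rangle$ reaches a stuck configuration. It is *strongly safe* if, in addition, no such run reaches **AliasFail**. The main theorem of [6] says that the programs typable there are safe.

## 3 Type System

### 3.1 Types

Formulas are those of first-order arithmetic, and $\models$ is validity in the standard model. Finite objects, such as values, rationals, sequences, finite sets, heaps, and expressions, are coded as integers. A *term* $t$ is a definable total function of its variables, with a default value on ill-sorted arguments.

Program variables and the result variable $\mathit{res}$ range over values. *Ghost variables* $g$ range over all finite objects and do not occur in programs. Types, environments, and function types are

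$$
\begin{aligned}
\tau&::=\Pi\pi.\{\nu\mid\varphi\}^{r}\\
\Gamma&::=\bullet\mid\Gamma,\psi\mid\Gamma,t:\tau\mid\Gamma,(\forall g\in t.\ g:\tau)\mid\Gamma,\mathbf{used}(t)\\
\Delta&::=\exists\bar g.\Gamma\qquad\qquad\sigma::=\forall\bar g.(\bar x).\ \Delta\to\Delta'.
\end{aligned}
$$

The variable $\pi$ ranges over *paths*, which are finite sequences of integers. The empty path $\varepsilon$ denotes the typed value itself. The path $\pi i$ denotes the content of the cell at offset $i$ from the value at $\pi$.

The formula $\varphi_\tau(\pi,\nu)$ refines the value $\nu$ at $\pi$. For $\pi\ne\varepsilon$, the term $r_\tau(\pi)$ gives the ownership of the corresponding cell. A nonempty path is *owned* if $r_\tau$ is a rational in $(0,1]$ on all its nonempty prefixes. On other nonempty paths, $r_\tau$ is read as 0 and $\varphi_\tau$ is ignored.

For example, consider a ring of $n\ge1$ two-cell nodes starting at $x$, with links at offset 1. Its type has $r(1^ki)=1$ for $0\le k<n$ and $i\in\{0,1\}$, and the refinement $\nu=x$ at the path $1^n$.

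**Type environments.** An entry $\psi$ is a *fact*. An entry $t:\tau$ is a *binding* with *subject* $t$, and subjects may repeat. A *family* $\forall g\in t.\ g:\tau$ is a binding for each element of the finite set $t$. The entry $\mathbf{used}(t)$ says that each base in the finite set $t$ has a cell in the heap; it carries no ownership. We write $\Delta*\Delta'$ for concatenation, with the quantifiers renamed apart and moved to the front.

**Function types.** The free variables of $\Delta$ in $\sigma$ are among $\bar g,\bar x$. The post-environment $\Delta'$ may also mention $\mathit{res}$. A binding in $\sigma$ is a *ghost root* if its subject is neither a parameter nor $\mathit{res}$. A family counts as infinitely many ghost roots.

*Remark (Comparison with Fujiwara et al.).* A type of [6] has the form

$$\tau=\Pi i_1.(\cdots\Pi i_d.(\{\nu:\mathbf{int}\mid\varphi\}\ \mathbf{ref}^{r_d})\cdots\mathbf{ref}^{r_1}).$$

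Its translation $\tau^\circ$ has ownership $r_k$ on the path $i_1\cdots i_k$ for $1\le k\le d$, and ownership 0 on longer paths. The refinement of $\tau^\circ$ is $\mathrm{ptr}(\nu)$ on paths shorter than $d$, and $\mathrm{int}(\nu)\wedge\varphi$ on paths of length $d$.

### 3.2 Subtyping and Its Encoding into the Logic

A *node* $p$ of $\Gamma$ consists of a binding, a value $u$ of its subject, and a path $\pi$ that is empty or owned. It is a *root* if $\pi=\varepsilon$, and a *cell node* otherwise. We write $r(p)$ for its ownership and $pi$ for its extension by the offset $i$.

Let $\Phi(p,\nu)$ be the refinement at $p$, conjoined with $\nu=u$ if $p$ is a root. The formula $\mathit{fml}(\Gamma)$ is the conjunction of the facts of $\Gamma$ with $\forall p.\exists\nu.\Phi(p,\nu)$, where $p$ ranges over the nodes of $\Gamma$.

To compare $\Gamma$ with $\Gamma'$, whose data we prime, choose a term $w(p',p)$. It gives the ownership that the cell node $p'$ of $\Gamma'$ draws from the cell node $p$ of $\Gamma$, and it is read as 0 on all other pairs. Define what is known about the value at $p'$ by

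$$
\Psi(p',\nu)=\begin{cases}\nu=u&\text{if $p'$ is a root with subject value $u$,}\\ \forall p.\ (w(p',p)>0\Rightarrow\Phi(p,\nu))&\text{if $p'$ is a cell node.}\end{cases}
$$

**Rule S-Route.** We have $\Gamma\le\Gamma'$ if, for some $w$, it is valid that $\mathit{fml}(\Gamma)$ implies the following conditions.

- **(R1)** The facts of $\Gamma'$ hold, and each base declared **used** in $\Gamma'$ is declared **used** in $\Gamma$.
- **(R2)** The weights are nonnegative rationals, with finitely many nonzero ones in each row and column. For cell nodes, $\sum_pw(p',p)=r'(p')$ and $\sum_{p'}w(p',p)\le r(p)$.
- **(R3)** $\Psi(p',\nu)\Rightarrow\Phi'(p',\nu)$ for all nodes $p'$ and all $\nu$.
- **(R4)** Whenever $w(p'i,pj)>0$, either $i=j$ and $w(p',p)>0$, or
$$\forall\nu',\nu.\ \Psi(p',\nu')\wedge\Phi(p,\nu)\Rightarrow\nu'\boxplus i=\nu\boxplus j.$$

Condition (R4) is the static alias check. Two paths meet if they take equal offsets from paths that already meet, or if their refinements prove that they meet.

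Subtyping is the least preorder that contains S-Route and obeys two further rules:

- $[t/g]\Delta\le\exists g.\Delta$.
- If $\Delta\le\Delta'$ and $g$ is not free in $\Delta'$, then $\exists g.\Delta\le\Delta'$.

When each node draws from its own copy, S-Route reorders entries, drops entries, or adds consequences of $\mathit{fml}(\Gamma)$ as facts. We use these instances silently.

For a larger instance, let $g$ be a ghost sequence of length $n$. Suppose that, for $0\le i<n$, the owned path $i$ has refinement $\nu=g_i$ under $m$ and refinement $\nu=g_{n-1-i}$ under $m'$. One use of S-Route moves all $n$ rows from $m$ to $m'$: the path $ij$ of $m'$ draws from the path $(n-1-i)j$ of $m$.

### 3.3 Typing Rules

Judgments have the form $\Theta\mid\Delta\vdash e\Rightarrow\Delta'$, where $\Theta$ assigns types to functions. We leave $\Theta$ implicit. The variable $\mathit{res}$ is never free in a pre-environment or in an instantiating term.

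We need two operations on types, in which 0 denotes a path of length one.

- $\tau^{0=x}$ conjoins $\nu=x$ to the refinement at 0.
- $\tau[0\hookleftarrow y]$ replaces that refinement by $\nu=y$ and removes all ownership on proper extensions of 0.

The type $\mathrm{arr}(y,c)$ says that the value is an address of offset 0. It owns exactly the paths $i$ with $0\le i<y$, each with ownership 1 and refinement $\nu=c$.

The axioms are as follows.

- **T-Pure:** $\mathrm{pre}_\beta\vdash\beta\Rightarrow\mathrm{post}_\beta$.
- **T-Alloc:** $\mathrm{int}(y),\mathbf{used}(t)\vdash\mathbf{alloc}(y,c)\Rightarrow\mathit{res}:\mathrm{arr}(y,c),\ a\notin t,\ \mathbf{used}(t')$. Here $a$ is the base of $\mathit{res}$, and $t'$ is $t\cup\{a\}$ if $y>0$ and $t$ otherwise.
- **T-Deref:** $y:\tau,\ r_\tau(0)>0\vdash{*y}\Rightarrow y:\tau^{0=\mathit{res}}$.
- **T-Assign:** $x:\tau,\ r_\tau(0)=1\vdash x:=y\Rightarrow x:\tau[0\hookleftarrow y],\ \mathit{res}=0$.
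- **T-AliasAddPtr:** $\mathrm{ptr}(y),\mathrm{int}(z),\boxed{x=y\boxplus z}\vdash\mathbf{alias}(x=y\boxplus z)\Rightarrow x=y\boxplus z,\ \mathit{res}=0$.
- **T-AliasDeref:** $y:\tau,\ (y=\mathbf{null}\vee r_\tau(0)>0),\ \boxed{\chi}\vdash\mathbf{alias}(x={*y})\Rightarrow y:\tau^{0=x},\ y\ne\mathbf{null},\ \mathit{res}=0$. Here $\chi$ is $y\ne\mathbf{null}\wedge\forall\nu.(\varphi_\tau(0,\nu)\Rightarrow\nu=x)$.
- **T-Call:** $\theta\Delta\vdash f(\bar y)\Rightarrow\theta\Delta'$, where $\Theta(f)=\forall\bar g.(\bar x).\Delta\to\Delta'$ and $\theta=[\bar t/\bar g,\bar y/\bar x]$.

The *checking* system $\vdash^{\mathsf c}$ includes the two boxed facts. The *trusting* system $\vdash^{\mathsf t}$ omits them. Both have the following rules.

$$
\frac{\Delta\vdash e_1\Rightarrow\Delta_1\qquad[x/\mathit{res}]\Delta_1\vdash e_2\Rightarrow\Delta_2\qquad x\notin\mathrm{FV}(\Delta_1,\Delta_2)}{\Delta\vdash\mathbf{let}\ x=e_1\ \mathbf{in}\ e_2\Rightarrow\Delta_2}\ \text{(T-Let)}
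$$

$$
\frac{\Delta*(\mathrm{int}(x)\wedge x\le0)\vdash e_0\Rightarrow\Delta'\qquad\Delta*(\mathrm{int}(x)\wedge x>0)\vdash e_1\Rightarrow\Delta'}{\Delta*\mathrm{int}(x)\vdash\mathbf{ifnp}\ x\ \mathbf{then}\ e_0\ \mathbf{else}\ e_1\Rightarrow\Delta'}\ \text{(T-If)}
$$

$$
\frac{\Delta\vdash e\Rightarrow\Delta'}{\Delta*\Gamma_0\vdash e\Rightarrow\Delta'*\Gamma_0}\ \text{(T-Frame)}\qquad
\frac{\Delta\vdash e\Rightarrow\Delta'\qquad g\notin\mathrm{FV}(\Delta')}{\exists g.\Delta\vdash e\Rightarrow\Delta'}\ \text{(T-Ghost)}
$$

$$
\frac{\Delta\le\Delta_1\qquad\Delta_1\vdash e\Rightarrow\Delta_2\qquad\Delta_2\le\Delta'}{\Delta\vdash e\Rightarrow\Delta'}\ \text{(T-Sub)}
$$

We write $\Theta\vdash D$ if each definition $f\mapsto(\bar x)e_f$ has a type $\Theta(f)=\forall\bar g.(\bar x).\Delta\to\Delta'$ with $\Delta\vdash e_f\Rightarrow\Delta'$. We write $\vdash\langle D,e\rangle$ if $\Theta\vdash D$ and $\bullet\vdash e\Rightarrow\Delta'$ for some $\Theta$ and $\Delta'$.

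### 3.4 Soundness

**Theorem 1 (Soundness).** *If $\vdash^{\mathsf t}P$, then $P$ is safe. If $\vdash^{\mathsf c}P$, then $P$ is strongly safe.*

**Proposition 2 (Inclusion).** *If $P$ is typable in the system of [6], then $\vdash^{\mathsf t}P$, with function types translated by $(\cdot)^\circ$ and hence with no ghost roots.*

**Proposition 3 (Erasure).** *If $\vdash^{\mathsf c}P$, then replacing every alias expression of $P$ by 0 preserves $\vdash^{\mathsf c}$, with the same function types.*

Theorem 1 and Proposition 2 recover the theorem of [6]. Proposition 3 shows that the checking system needs no alias annotations. Soundness rests on the following interpretation of environments.

**Definition 4 (Satisfaction).** Fix a heap $H$ and a valuation $R$. For a root, $\mathrm{val}(p)$ is its subject value. For a cell node, put

$$\mathrm{cell}(pi)=\mathrm{val}(p)\boxplus i,\qquad\mathrm{val}(pi)=H(\mathrm{cell}(pi)),$$

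when these are defined. Let $\mathrm{Own}_\Gamma(\ell)$ be the sum of $r(p)$ over the possibly infinitely many nodes with $\mathrm{cell}(p)=\ell$.

A *budget* for $H$ is a map $\mu$ from addresses to the real interval $[0,1]$ that equals 1 outside $\mathrm{dom}(H)$. For such a $\mu$, we write $H,\mu,R\models\Gamma$ if:

1. the facts hold, and each base declared **used** has a cell in $H$;
2. every node $p$ has a value, and $\Phi(p,\mathrm{val}(p))$ holds;
3. $\mathrm{Own}_\Gamma\le\mu$ pointwise.

Existential quantifiers are interpreted by extending $R$.

**Lemma 5 (Subtyping).** *If $H,\mu,R\models\Delta$ and $\Delta\le\Delta'$, then $H,\mu,R\models\Delta'$.*

**Lemma 6 (Runs).** *Suppose $\Theta\vdash D$, $\Delta\vdash e\Rightarrow\Delta'$, and $H,\mu,R\models\Delta$. Every finite run from $\langle H,R(e)\rangle$ has these properties.*

- *(a) It does not end in a stuck configuration. In the checking system, it does not end in* **AliasFail**.
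- *(b) It reads only cells with $\mu>0$ and writes only cells with $\mu=1$.*
- *(c) If it ends in $\langle H',v\rangle$, then $H',\mu,R[\mathit{res}\mapsto v]\models\Delta'$.*

Theorem 1 is Lemma 6(a) for the empty heap and the constant budget 1.

## 4 Completeness

### 4.1 The Loss of a Program

A *chain* in $H$ from a set $V$ of values is a sequence of cells $\ell_1,\dots,\ell_k$. The cell $\ell_1$ has the base of an address in $V$, and each $\ell_{j+1}$ has the base of the address $H(\ell_j)$.

We say that $V$ *spans* $O\subseteq\mathrm{dom}(H)$ if each cell of $O$ ends a chain from $V$ that stays inside $O$. Let $\mathrm{Reach}(H,V)$ be the set of all ends of chains from $V$. For an expression or context $X$, let $\mathrm{Live}(H,X)$ be $\mathrm{Reach}(H,V)$, where $V$ is the set of values occurring in $X$, recorded arguments included.

**Definition 7 (Loss).** Suppose that $P$ reaches $\langle H,K[f(\bar v)]\rangle$ and that $\langle H,f(\bar v)\rangle\to^*\langle H',v\rangle$. The cells *stranded* by this call form the set

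$$
Z=\Big(\big(\mathrm{Reach}(H,\bar v)\cup(\mathrm{dom}(H')\setminus\mathrm{dom}(H))\big)\cap\mathrm{Live}(H',K)\Big)\setminus\mathrm{Reach}(H',\bar v\cup\{v\}).
$$

The *loss* of the call is the least size of a set that spans $Z$ in $H'$. The loss $\lambda(P)\in\mathbb N\cup\{\infty\}$ is the supremum over all such calls.

A stranded cell was available to the callee and remains reachable for its callers, but is unreachable from the arguments and the result. Garbage is not counted.

### 4.2 Relative Completeness

**Theorem 8 (Completeness).** *With side conditions interpreted by validity in arithmetic, every program $P$ of Section 2 satisfies*

$$\vdash^{\mathsf t}P\iff P\text{ is safe},\qquad\qquad\vdash^{\mathsf c}P\iff P\text{ is strongly safe}.$$

*In each case, the derivation can be chosen so that:*

1. *all ownerships are 0 or 1;*
2. *each function type has no ghost root in its pre-environment and at most $\lambda(P)$ in its post-environment;*
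3. *if $\lambda(P)$ is finite, no family occurs anywhere in the derivation.*

The proof describes the heap by a ghost variable and places ownership on a spanning forest of access paths. Rerouting changes the forest whenever the program needs a different one. When $\lambda(P)=0$, all ownership crosses function boundaries through parameters and results, as it does in [6], however much sharing or cyclicity the heap has.

### 4.3 Optimality

**Theorem 9 (Optimality).** *For each $N\in\mathbb N\cup\{\infty\}$, the simply typed program $P_N$ is strongly safe and has $\lambda(P_N)=N$. In every derivation for $P_N$ in either system, the post-environment of* `clear` *has at least $N$ ghost roots. This lower bound persists after inserting any alias expressions that keep the program strongly safe.*

Thus families cannot be removed from the system without losing completeness. By Proposition 2, even $P_1$ is untypable in [6], whatever valid annotations are inserted.

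## 5 Discussion

**Strength of the logic.** Some undecidable side condition is unavoidable. A program that simulates a counter machine and then asserts false is safe exactly when the machine diverges. Hence no recursively enumerable system is both sound and complete. The types built for Theorem 8 encode whole heaps, so the theorem measures expressiveness and does not give a practical inference procedure. Unlike the proof in [6], our proofs are not mechanized.

**Scope of the bound.** Theorem 9 shows that no smaller function of $\lambda(P)$ can replace it in Theorem 8. A particular program may need fewer ghost roots, for instance if it never uses its stranded cells.

## 6 Related Work

**ConSORT and its extensions.** The systems of [15, 14, 6] are proved sound and rely on trusted alias annotations. We take from them the use of fractions for strong updates and, from [6], the dependence of ownership on outer indices. Nakayama et al. [10] use borrowing to return ownership without an alias annotation, for references to integers. We know of no earlier relative completeness theorem in this line of work.

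**Relative completeness.** The notion is due to Cook [3]. Our function types adapt Gorelick's most general specifications [7]. Unno et al. [16] use extra ghost parameters to make refinement types relatively complete for higher-order functional programs. Esen et al. [5] give a sound and complete encoding of heap programs into integer programs.

**Separation logic.** T-Frame and the small axioms follow O'Hearn et al. [11], and a family is a form of iterated separating conjunction. Completeness is known for separation logic with recursive procedures [1] and for Iris-based logics [9]. Those logics can assert ownership of any location by naming it. The difficulty treated here is that ownership must hang from roots along owned paths. Theorems 8 and 9 determine the worst-case cost of that requirement.

**Aliases, paths, and cutpoints.** Tracking pointer identity in types goes back at least to alias types [13]. Deutsch [4] describes aliasing by symbolic access paths. Our loss is related to the cutpoints of Rinetzky et al. [12], where a caller's pointers enter a callee's heap. Gotsman et al. [8] handle a bounded number of cutpoints in shape analysis. The loss counts only what is needed to reach the part that the call disconnects.

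## 7 Conclusion

We strengthened the soundness theorem for ownership refinement types to an exact characterization, relative to arithmetic, for an extended type system. The characterization covers heaps of any shape and, in its checking form, excludes alias failures. The loss of a program bounds the number of ghost roots it needs, and this bound is optimal in the worst case. Finding templates under which rerouting can be inferred efficiently remains open.

## A Proofs

### A.1 Proof of Theorem 1

**Proof of Lemma 5.** The quantifier rules and the preorder closure are immediate. Consider S-Route, and let $H,\mu,R\models\Gamma$. Then $R$ satisfies $\mathit{fml}(\Gamma)$, and hence (R1)–(R4). We prove the following for each node $p'$ of $\Gamma'$, by induction on the length of its path:

> $\mathrm{val}(p')$ is defined, $\Psi(p',\mathrm{val}(p'))$ holds, and $w(p',p)>0$ implies $\mathrm{cell}(p')=\mathrm{cell}(p)$.

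This is clear for roots. For a cell node $p'i$, condition (R2) gives at least one node $pj$ with $w(p'i,pj)>0$. Take any such node.

Under the first alternative of (R4), the induction hypothesis gives $\mathrm{val}(p')=\mathrm{val}(p)$, and $i=j$. Under the second, instantiate $\nu'$ and $\nu$ by $\mathrm{val}(p')$ and $\mathrm{val}(p)$. Either way,

$$\mathrm{cell}(p'i)=\mathrm{cell}(pj)\in\mathrm{dom}(H).$$

So $\mathrm{val}(p'i)=\mathrm{val}(pj)$, and this value satisfies $\Phi(pj,\cdot)$. As $pj$ was arbitrary, the claim follows.

Now (R1) and (R3) give the first two clauses of satisfaction. The third follows from (R2), since all summands are nonnegative:

$$
\mathrm{Own}_{\Gamma'}(\ell)=\sum_{\mathrm{cell}(p')=\ell}\ \sum_{\mathrm{cell}(p)=\ell}w(p',p)\le\sum_{\mathrm{cell}(p)=\ell}r(p)\le\mu(\ell).\qquad\square
$$

**Proof of Lemma 6.** Call a judgment *$n$-valid* if (a)–(c) hold for runs of at most $n$ steps, for all $H,\mu,R$ satisfying its pre-environment. Assume that all instances of T-Call are $n$-valid. We show by induction on derivations that every derivable judgment is $n$-valid. Heap domains only grow, so a budget remains a budget and **used** entries remain true.

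*T-Pure and T-AliasAddPtr.* These restate the reduction rules. The boxed fact excludes the failing step.

*T-Alloc.* The chosen base had no cell, so it is not in $t$. Each new cell has budget 1 and is the cell of exactly one node. If $y>0$, the base now has a cell.

*T-Deref.* Since $r_\tau(0)>0$, the address $R(y)$ is a cell with positive budget. The result is the value at path 0, so the added equality holds.

*T-AliasDeref.* If $R(y)=\mathbf{null}$, the step leads to **AliasFail** without an access, and $\chi$ excludes this case. Otherwise argue as for T-Deref. A successful check gives the added equality, and $\chi$ forces success.

*T-Assign.* Let $\ell=R(x)$. The node with path 0 contributes 1 to $\mathrm{Own}(\ell)$, which is at most $\mu(\ell)\le1$. So $\mu(\ell)=1$, and no other node has cell $\ell$. By induction on paths, every node whose path does not begin with 0 keeps its cell and value. The node with path 0 receives $R(y)$, and its proper descendants are dropped. This argument allows cycles.

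*T-Frame.* Put $\mu_0=\mathrm{Own}_{\Gamma_0}$ and $\mu_1=\mu-\mu_0$. Then $\mu_1$ is a budget and $H,\mu_1,R\models\Delta$. The induction hypothesis for $\mu_1$ gives (a) and (b) for $\mu$. Each written cell has $\mu_1=1$, and hence $\mu_0=0$. So the nodes of $\Gamma_0$ keep their cells and values, and adding $\mu_0$ back gives (c).

*T-Let.* A run consists of a run of $e_1$, possibly followed by a substitution step and a run of $e_2$. Apply the two induction hypotheses in turn, the second with $R[x\mapsto v]$, where $v$ is the value of $e_1$. The side condition permits introducing and then forgetting $x$.

*T-If, T-Ghost, and T-Sub.* Use the hypothesis for the branch taken, a witness for $g$, and Lemma 5, respectively.

It remains to discharge the assumption. T-Call is 0-valid because a call can always step. If it is $n$-valid, then so are the judgments for all function bodies. A nonempty run of a call with at most $n+1$ steps consists of an unfolding, at most $n$ steps of the body, and possibly a return. Apply the body's judgment under the valuation sending $\bar x,\bar g$ to $R(\bar y),R(\bar t)$. This shows that T-Call is $(n+1)$-valid. $\square$

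### A.2 Proofs of Propositions 2 and 3

**Proof of Proposition 2.** Translate a judgment $\Gamma\vdash e:\tau\Rightarrow\Gamma'$ of [6] to

$$\Gamma^\circ\vdash^{\mathsf t}e\Rightarrow\Gamma'^\circ,\ \mathit{res}:\tau^\circ,$$

and translate function types likewise. The side conditions of [6] assume the integer refinements of $\Gamma$. These follow from $\mathit{fml}(\Gamma^\circ)$ and can be kept as facts.

The well-formedness condition of [6] says that, below an index of ownership 0, all ownerships are 0 and the integer refinement is trivial. Write $\equiv$ for mutual subtyping. We use four instances of S-Route, in which a subject may be replaced by a provably equal one.

- **(E1)** Subtyping $\tau_1\le\tau_2$ in [6] lowers ownership pointwise and weakens the refinement. It gives $t:\tau_1^\circ\le t:\tau_2^\circ$, with weight $r_2(\pi)$ between the two nodes of path $\pi$.
- **(E2)** Addition $\tau_1+\tau_2\approx\tau_3$ in [6] adds ownerships and conjoins refinements. It gives $(t:\tau_1^\circ,\ t:\tau_2^\circ)\equiv t:\tau_3^\circ$, with weights $r_1(\pi)$ and $r_2(\pi)$. When merging, a summand that does not own $\pi$ has a trivial refinement there, so (R3) holds.
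- **(E3)** Let $\tau'$ describe the path $(i+z)\pi$ as the reference type $\tau$ describes $i\pi$. Given $\mathrm{ptr}(y)$ and $\mathrm{int}(z)$, we have $(y\boxplus z):\tau^\circ\equiv y:\tau'^\circ$, by matching these paths.
- **(E4)** Suppose that a type $\tau$ of our system owns the path 0, and that its refinement there implies $\nu=x$. Let $\tau_0$ describe $\pi$ as $\tau$ describes $0\pi$. Then $y:\tau\equiv(y:\tau[0\hookleftarrow x],\ x:\tau_0)$. For nonempty $\pi$, match $0\pi$ under $y$ with $\pi$ under $x$, and match the other nodes with themselves. In both directions, $\mathit{fml}$ supplies $\varphi_\tau(0,x)$.

In each instance, (R4) holds by its second alternative when one of the two parent nodes is a root, and by its first alternative otherwise.

Now use induction on the derivation in [6]. Subsumption follows from (E1). Conditionals and general bindings use T-If and T-Let. A variable uses T-Pure, T-Frame, and (E2).

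For every other construct, apply its axiom under T-Frame and T-Let, obtain the environment of the continuation as listed below, and drop the bound variable at the end.

- *Constants, subtraction, allocation, and calls.* The post-environment of the axiom gives the required binding directly. The empty reference types that [6] assigns to $\mathbf{null}$ own no path.
- *Pointer addition.* Split by (E2), then shift one part by (E3).
- *Dereference.* Detach the element type at index 0 by (E4) and split it by (E2). Reattach the retained part by (E4), and apply (E1).
- *Assignment.* Split the type of the stored value by (E2). Attach one part by (E4), and apply (E1).
- *Alias with an offset.* Use the trusted equality and (E3) to give both bindings the same subject. Merge and split by (E2), and shift back.
- *Alias with a dereference.* Detach by (E4), merge and split by (E2), reattach by (E4), and apply (E1). $\square$

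**Proof of Proposition 3.** Let $\Gamma$ be the pre-environment of an alias axiom in the checking system. T-Pure and T-Frame give $\Gamma\vdash0\Rightarrow\Gamma,\mathit{res}=0$. By the boxed fact, this post-environment is a subtype of the axiom's post-environment, with each node drawing from its own copy. Replace each alias axiom by this derivation. $\square$

### A.3 Proof of Theorem 8

Theorem 1 gives the implications from left to right. For the converses, fix one of the two systems. Let $P$ be safe in the trusting case and strongly safe in the checking case.

#### A.3.1 Locality

**Lemma 10.** *If $\langle H,e\rangle\to^*\langle H',e'\rangle$, then $\mathrm{Live}(H',e')\cap\mathrm{dom}(H)\subseteq\mathrm{Live}(H,e)$. Moreover, $H'$ agrees with $H$ on $\mathrm{dom}(H)\setminus\mathrm{Live}(H,e)$.*

*Proof.* Consider one step, and put $L=\mathrm{Live}(H,e)\cup(\mathrm{dom}(H')\setminus\mathrm{dom}(H))$. Call a value *covered* if it is not an address, or if every cell of $H'$ with its base lies in $L$.

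The values in $e$ are covered, and so are the contents in $H$ of the cells in $\mathrm{Live}(H,e)$. Now take a value that occurs in $e'$, or that $H'$ stores in a cell of $L$. It is one of those values, a shift of one, a non-address, or a newly allocated address. It is therefore covered, and so $\mathrm{Live}(H',e')\subseteq L$.

The step can write only to an address occurring in $e$. Both claims now follow by induction on the run. $\square$

#### A.3.2 Forest environments

Under a given valuation, $\Gamma$ *displays* $(H,O)$ if, evaluating nodes in $H$:

- each node $p$ has a value, and $\Phi(p,\nu)$ holds exactly when $\nu=\mathrm{val}(p)$;
- each cell node has ownership 1;
- $\mathrm{cell}$ is a bijection from the cell nodes onto $O$.

This depends only on the restriction of $H$ to $O$. If two environments display disjoint sets in the same heap, their concatenation displays the union.

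**Lemma 11.** *Let $H,O,O'$ be terms. Suppose that, under every valuation satisfying $\mathit{fml}(\Gamma)$, condition (R1) holds, $\Gamma$ displays $(H,O)$, $\Gamma'$ displays $(H,O')$, and $O'\subseteq O$. Then $\Gamma\le\Gamma'$.*

*Proof.* Put $w(p',p)=1$ if the two nodes have the same cell in $H$, and $w(p',p)=0$ otherwise. This is definable from the term $H$. The two bijections give (R2). The formula $\Psi(p',\nu)$ is equivalent to $\nu=\mathrm{val}(p')$. This gives (R3) and the second alternative of (R4). $\square$

For $m\in\mathbb N\cup\{\infty\}$, define the environment $F_m(H,O;\bar x,T)$ to contain:

- the fact that $T$ is a finite set of at most $m$ values and that $\bar x\cup T$ spans $O$ in $H$;
- the entry $\mathbf{used}(B)$, where $B$ is the set of bases of the cells of $H$;
- a binding for each member of $\bar x$;
- for finite $m$, another $m$ bindings whose subjects enumerate $T$, padded with $\mathbf{null}$;
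- for $m=\infty$, one family over $T$ instead.

To define the types, run a breadth-first search inside $O$ from these roots, with fixed tie-breaking. The search is computable. It selects one node for each cell of $O$, and the selected paths are closed under nonempty prefixes.

Give the node selected for $\ell$ ownership 1 and refinement $\nu=H(\ell)$. Give all other nonempty paths ownership 0, and give the empty paths the trivial refinement. Whenever its fact holds, $F_m$ displays $(H,O)$.

#### A.3.3 The derivation

Since $P$ contains finitely many assertions, its reduction relation is definable in arithmetic. So is the predicate $\mathrm{Occ}(H,K,e)$, which says that $K$ is a context and $P$ reaches $\langle H,K[e]\rangle$. Inside formulas, a subexpression $e$ stands for the closed expression obtained by substituting the values of its free variables.

Let $\bar x$ list the variables in scope at $e$. For terms $H,K,O,T$, define

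$$
\begin{aligned}
\mathrm{Pre}_m(e)={}&\mathrm{Occ}(H,K,e),\ \ \mathrm{Live}(H,e)\subseteq O,\ \ F_m(H,O;\bar x,T),\\
\mathrm{Post}_{m'}(e)={}&\exists H',O',T'.\ \ \langle H,e\rangle\to^*\langle H',\mathit{res}\rangle,\\
&\widehat O\cap\mathrm{Live}(H',K[\mathit{res}])\subseteq O'\subseteq\widehat O,\ \ F_{m'}(H',O';(\bar x,\mathit{res}),T'),
\end{aligned}
$$

where $\widehat O=O\cup(\mathrm{dom}(H')\setminus\mathrm{dom}(H))$. Thus $e$ must return every owned or new cell that the rest of the program can reach.

Take the function types

$$\Theta(f)=\forall H,K.(\bar x).\ \mathrm{Pre}_0(f(\bar x))\to\mathrm{Post}_{\lambda(P)}(f(\bar x)),$$

with $O=\mathrm{Reach}(H,\bar x)$ and $T=\emptyset$.

**Lemma 12.** *Let $e$ be a subexpression of $P$, let $m\in\mathbb N\cup\{\infty\}$, and let $H,K,O,T$ be terms in which neither $\mathit{res}$ nor any variable bound in $e$ is free. Then $\mathrm{Pre}_m(e)\vdash e\Rightarrow\mathrm{Post}_{m'}(e)$ is derivable for some $m'$, with ownerships 0 and 1 only. If $m$ and $\lambda(P)$ are finite, then $m'$ is finite and no family is used.*

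*Proof.* Use induction on $e$. We retain facts by T-Frame and open existential quantifiers by T-Ghost. Each case ends by choosing witnesses $H',O',T'$ and applying Lemma 11.

The fact $\mathrm{Occ}(H,K,e)$ implies that $\langle H,e\rangle$ is not stuck. In the checking case, it also implies that $\langle H,e\rangle$ does not step to **AliasFail**.

*Case $\beta$ or $\mathbf{alias}(x=y\boxplus z)$.* These implications give the pre-environment of the axiom. Frame everything else. The axiom's post-environment then implies $\langle H,e\rangle\to^*\langle H,\mathit{res}\rangle$. Take the witnesses $H,O,T$ and $m'=m$.

*Case $\mathbf{alloc}(y,c)$.* Safety gives $\mathrm{int}(y)$. Apply T-Alloc with $t=B$, and frame the forest. The result is $(a,0)$ for a base $a$ with no cell in $H$. Let $H'$ be the corresponding extension of $H$.

Then $\langle H,e\rangle\to\langle H',\mathit{res}\rangle$, and the environment displays $(H',\widehat O)$. The axiom also supplies the required **used** entry. Since $\bar x$, $\mathit{res}$, and $T$ span $\widehat O$, take $O'=\widehat O$, $T'=T$, and $m'=m$.

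*Case $*y$, $y:=z$, or $\mathbf{alias}(x={*y})$.* First consider valuations with $y\ne\mathbf{null}$. By safety, $y$ is a cell, so $y\in\mathrm{Live}(H,e)\subseteq O$. Put $T'=T\cup\{H(y)\}$. Cutting each chain after its last visit to $y$ shows that $\bar x\cup T'$ spans $O\setminus\{y\}$. By Lemma 11, reroute to

$$y:\tau,\quad F_{m+1}(H,O\setminus\{y\};\bar x,T'),$$

where $\tau$ owns only the path 0, with ownership 1 and refinement $\nu=H(y)$.

Apply the axiom to $y:\tau$ and frame the rest. In the checking case, strong safety gives $\chi$.

- After a dereference, $\mathit{fml}$ gives $\mathit{res}=H(y)$. Take $H'=H$.
- After an alias expression, $\mathit{fml}$ gives $x=H(y)$. Take $H'=H$.
- After an assignment, take $H'=H[y\mapsto z]$.

In each case, $\langle H,e\rangle\to\langle H',\mathit{res}\rangle$, the environment displays $(H',O)$, and $\bar x\cup T'$ spans $O$ in $H'$. Take $O'=O$ and $m'=m+1$.

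Valuations with $y=\mathbf{null}$ arise only for a trusted alias expression. On these, define the same terms so that $\tau$ owns nothing and $T'=T$. The rerouting and the axiom still apply, and the fact $y\ne\mathbf{null}$ excludes these valuations afterwards.

*Case of a conditional.* Safety makes the tested value an integer. Under the condition for branch $e_i$, we have $\langle H,e\rangle\to\langle H,e_i\rangle$, so the facts of $\mathrm{Pre}_m(e_i)$ hold. Apply the induction hypotheses, prefix this step to the runs, and let $m'$ be the larger of the two bounds.

*Case $\mathbf{let}\ x=e_1\ \mathbf{in}\ e_2$.* Apply the hypothesis for $e_1$ with $K_1=K[\mathbf{let}\ x=[\,]\ \mathbf{in}\ e_2]$. Name its result $x$ and its witnesses $H_1,O_1,T_1$. With $A=O\cup(\mathrm{dom}(H_1)\setminus\mathrm{dom}(H))$, we have

$$A\cap\mathrm{Live}(H_1,K_1[x])\subseteq O_1\subseteq A.\tag{1}$$

Since $\langle H,e\rangle\to^*\langle H_1,e_2\rangle$, we have $\mathrm{Occ}(H_1,K,e_2)$. Lemma 10 gives $\mathrm{Live}(H_1,e_2)\subseteq A$. This set is also contained in $\mathrm{Live}(H_1,K_1[x])$, and hence in $O_1$ by (1).

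So the hypothesis for $e_2$ applies to $H_1,K,O_1,T_1$. Let its witnesses be $H_2,O_2,T_2$. Take $H'=H_2$, $O'=O_2$, and $T'=T_2\cup\{x\}$, and increase its bound by one. The upper inclusions for $O_1$ and $O_2$ give $O_2\subseteq\widehat O$.

For the lower inclusion, let $\ell\in\widehat O\cap\mathrm{Live}(H_2,K[\mathit{res}])$. Suppose that $\ell\in\mathrm{dom}(H_1)$. Then $\ell\in A$. Lemma 10, applied to $\langle H_1,K_1[x]\rangle\to^*\langle H_2,K[\mathit{res}]\rangle$, gives $\ell\in\mathrm{Live}(H_1,K_1[x])$, so $\ell\in O_1$ by (1). In every case, therefore, $\ell\in O_1\cup(\mathrm{dom}(H_2)\setminus\mathrm{dom}(H_1))$. The post-environment of $e_2$ now gives $\ell\in O_2$.

*Case $f(\bar y)$.* Put $S=\mathrm{Reach}(H,\bar y)=\mathrm{Live}(H,e)\subseteq O$. A chain that enters $S$ stays in $S$, so $\bar x\cup T$ spans $O\setminus S$. By Lemma 11, reroute to the callee's instantiated pre-environment together with the frame

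$$F_m(H,O\setminus S;\bar x,T).$$

Apply T-Call and T-Frame. Name the callee's witnesses $H',S',T''$, and put $\widehat S=S\cup(\mathrm{dom}(H')\setminus\mathrm{dom}(H))$.

By Lemma 10, the frame displays $(H',O\setminus S)$. This set is disjoint from $S'\subseteq\widehat S$. Take

$$O'=(O\setminus S)\cup S',\qquad T'=T\cup T'',\qquad m'=m+\lambda(P).$$

The environment displays $(H',O')$, and $\bar x$, $\mathit{res}$, and $T'$ span $O'$. Both inclusions for $O'$ follow from those for $S'$, because $\widehat O=(O\setminus S)\cup\widehat S$. $\square$

#### A.3.4 Function bodies and the main expression

We check $\Theta\vdash D$. Let $f\mapsto(\bar x)e_f$ be a definition, and put $K_f=K[\{[\,]\}_{\bar x}]$. The pre-environment of $\Theta(f)$ is a subtype of $\mathrm{Pre}_0(e_f)$ with context $K_f$. Indeed, the call unfolds in one step, and the text of $e_f$ contains no address.

Lemma 12 gives a post-environment that displays some $(H',O_1)$ with

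$$\widehat O\cap\mathrm{Live}(H',K_f[\mathit{res}])\subseteq O_1.\tag{2}$$

Together with the retained facts, it describes a completed call as in Definition 7. Let $Z$ be the stranded set of that call, and put

$$Y=\mathrm{Reach}(H',\bar x\cup\{\mathit{res}\}),\qquad O'=Y\cup Z.$$

We have $Y=\mathrm{Live}(H',\{\mathit{res}\}_{\bar x})$, so Lemma 10 gives $Y\subseteq\widehat O$. By the definition of $Z$,

$$O'=\widehat O\cap\big(\mathrm{Live}(H',K)\cup Y\big)=\widehat O\cap\mathrm{Live}(H',K_f[\mathit{res}]).$$

Hence $O'\subseteq O_1$ by (2), and $\widehat O\cap\mathrm{Live}(H',K[\mathit{res}])\subseteq O'\subseteq\widehat O$.

Let $T'$ be the set with least code among the smallest sets that span $Z$. This is a term, and $|T'|\le\lambda(P)$. The values $\bar x$, $\mathit{res}$, and $T'$ span $O'$. Lemma 11 therefore yields the post-environment of $\Theta(f)$.

For the main expression $e$, take $K=[\,]$ and let $H,O,T$ be empty. Then $\bullet\le\mathrm{Pre}_0(e)$, and Lemma 12 types $e$. Properties 1–3 follow from Lemma 12 and the definition of $\Theta$. $\square$

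### A.4 Proof of Theorem 9

The next lemma says that a caller cannot regain ownership of a written cell unless the callee's type returns it.

**Lemma 13.** *Assume the hypotheses of Lemma 6, and fix a run $\langle H,R(e)\rangle\to^*\langle H',v\rangle$. Suppose that the post-environment of $\Theta(f)$ has at most $b<\infty$ ghost roots. Then there is a budget $\mu'\le\mu$ for $H'$ with $H',\mu',R[\mathit{res}\mapsto v]\models\Delta'$ and the following property.*

*Consider any call $f(\bar u)$ in the run, returning $u$ in heap $H_1$. Let $X$ be the set of cells written during that call that are accessed later in the run or have $\mu'>0$. Then*

$$X\subseteq\mathrm{Reach}(H_1,\bar u\cup\{u\}\cup T)\quad\text{for some $T$ with $|T|\le b$.}$$

*Proof.* Use induction on the length of the run, and within that on the derivation. For axioms other than T-Call, there are no calls, and Lemma 6 allows $\mu'=\mu$. The cases T-If, T-Ghost, and T-Sub follow from the induction hypothesis and Lemma 5.

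*T-Frame.* Write $\mu=\mu_1+\mu_0$ as in the proof of Lemma 6. The hypothesis gives $\mu_1'\le\mu_1$. Take $\mu'=\mu_1'+\mu_0$. Satisfaction follows as before. Every written cell has $\mu_0=0$, so no set $X$ grows.

*T-Let.* The hypothesis for $e_1$ gives $\mu''\le\mu$. Apply the hypothesis for $e_2$ with budget $\mu''$, obtaining $\mu'\le\mu''$. This handles the calls in $e_2$. By Lemma 6(b), every cell accessed by $e_2$ has $\mu''>0$, and so does every cell with $\mu'>0$. Hence the sets $X$ for the calls in $e_1$ do not grow.

*T-Call.* Apply the hypothesis to the shorter run of the callee's body, using $\Theta\vdash D$. Choose witnesses for the callee's post-environment $\exists\bar g.\Gamma$. On $\mathrm{dom}(H')$, lower the resulting budget to $\mathrm{Own}_\Gamma$. This preserves satisfaction and can only shrink the sets $X$ for inner calls.

If the callee is $f$, the outer call also needs checking. No step follows it, so its set $X$ consists of cells of nodes of $\Gamma$. Each such cell is reachable from a parameter, the result, or one of at most $b$ ghost roots. $\square$

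**Proof of Theorem 9.** Consider a run of Figure 1 with $n\ge1$. It allocates a matrix and $n$ distinct one-cell rows. The outermost call of `clear` writes 1 to every row and $\mathbf{null}$ to every matrix cell. Each row is then read, and each assertion holds. For $n\le0$, the program returns without accessing memory. So every $P_N$ terminates and is strongly safe.

A call `clear(m, k)` strands the rows $0,\dots,k-1$. A call `build(m, k, n)` strands the rows $k,\dots,n-1$. The rows have distinct bases and contain integers, so spanning $j$ of them takes exactly $j$ addresses. Therefore $\lambda(P_N)=N$.

Suppose that the post-environment of `clear` has $b<\infty$ ghost roots. Apply Lemma 13 to a complete run with $n\ge1$, and consider the outermost call of `clear`. Its set $X$ contains all $n$ rows. In the heap at its return, the arguments and the result reach no row, and any other value reaches at most one. Hence $b\ge n$.

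This proves the bound for finite $N\ge1$, and the bound is trivial for $N=0$. For $P_\infty$, the input $n=b+1$ gives a contradiction, so the post-environment must contain a family.

Finally, inserted alias expressions that never fail or get stuck do not change the heap or remove any access. The same argument therefore applies to the annotated program. $\square$
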